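\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,float,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\locate}{\operatorname{locate}}
\newcommand{\addr}{\operatorname{address}}
\newcommand{\update}{\operatorname{update}}

\begin{document}

\title{The acceptance-complement method for changing weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Walker's alias method draws from a fixed discrete distribution in constant
worst-case time. When the weights change arbitrarily between draws, the known
methods take logarithmic time or constant \emph{expected} time. We show that for
$n$ nonnegative integer weights that each fit in a machine word, an update and an
exact draw can both be done in constant worst-case time, with $O(n)$ words of
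storage. A draw uses one uniform integer from $\{0,\ldots,W-1\}$, where $W$ is the
total weight. In fact, we maintain deterministically a bijection between this set
and the $W$ units of weight, and evaluate it in either direction in constant time.
If the units must be listed in the order of their indices, this is the partial
sums problem, which requires logarithmic time.

The main tool is a bijective form of the acceptance-complement method. Given exact
real arithmetic, constant worst-case time for updates and draws extends to real
weights between $2^{-E}$ and $2^E$, with storage $O(n+E)$. For integer weights and
fair coins, we obtain constant expected time together with a nearly optimal use
of random bits.
\end{abstract}

\keywords{Random variate generation, Acceptance-complement method, Alias method,
Dynamic discrete distributions, Partial sums, Worst-case analysis}
\subjclass[2020]{65C10, 68P05, 68W20, 68U20}

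\maketitle

\section{Discrete distributions with changing weights}\label{intro}

Write $[x]=\{0,\ldots,x-1\}$. We are given nonnegative weights $w_i$, $i\in[n]$,
with sum $W>0$, and want a random variate $X$ with
$$
\PROB\{X=i\}=w_i/W .
$$
Between two draws, any weight may be replaced by any other value. This is the
inner loop in the simulation of Markov jump processes, urn models and random walks
on changing networks. There are three classical approaches.
\begin{itemize}
\item[(i)] Walker's alias method \cite{Walker} draws in constant worst-case time,
but one update may force us to rebuild the entire table.
\item[(ii)] Inversion with a tree of partial sums \cite{WE,Fenwick} takes time
$O(\log n)$ per draw and per update.
\item[(iii)] Rejection methods draw in constant expected time. Rajasekaran and
Ross \cite{RR} achieved this under bounds on the weights. Hagerup, Mehlhorn and
Munro \cite{HMM} and Matias, Vitter and Ni \cite{MVN} did so for general weights,
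with constant or constant expected update time. They group the weights by binary
exponent, repeat the grouping, and finish by table look-up. The
composition-rejection algorithm of chemical kinetics \cite{STP} uses the same
grouping.
\end{itemize}
To our knowledge, no method has had constant worst-case time for both operations.
The gap between expected and worst-case time can be real: Afshani and Phillips
\cite{AP} give a conditional polynomial separation for weighted sampling from
geometric ranges.

Devroye \cite{Dev26} has recently proposed the acceptance-complement method of
Kronmal and Peterson \cite{KP} as a general means of removing rejection loops, and
has used it to generate from every log-concave density on the line with known mode
in bounded time. Greaves \cite{Greaves} used it for the gamma, Poisson and binomial
laws. We show that this method also settles the problem of changing weights. It
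can even be made one-to-one, so that the main result is deterministic.

Let the weights be integers. The \emph{units} of item $i$ are the pairs $(i,o)$
with $o\in[w_i]$. A \emph{layout} is a bijection from $[W]$ to the set of all
units. We consider three operations:
\begin{itemize}
\item $\locate(u)$ returns the unit at position $u\in[W]$;
\item $\addr(i,o)$ returns the position of the unit $(i,o)$;
\item $\update(i,x)$ sets $w_i$ to $x$, and may change the layout in any way.
\end{itemize}

Our machine is the usual word RAM with words of $b$ bits. Memory access,
comparison, addition, subtraction, multiplication, integer division, shifts and
bitwise Boolean operations take constant time. They therefore also take constant
time on integers of $O(b)$ bits, and so does $\lfloor\log_2x\rfloor$ \cite{FW}. As
is customary, we allow a constant number of precomputed words that depend only
on $b$.

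\begin{theorem}\label{main}
Let $b\ge\max(2,\log_2n)$. There is a deterministic data structure that maintains
a layout of $n$ weights from $[2^b]$ and performs $\update$, $\locate$ and $\addr$
in worst-case time bounded by an absolute constant. It occupies $O(n)$ words and is
set up in time $O(n)$.
\end{theorem}

Given a source of uniform integers, the generator is now immediate.

\begin{algorithm}[H]
\caption{Generator for changing integer weights}\label{gen}
\begin{algorithmic}[1]
\State let $U$ be uniform on $[W]$
\State $(X,Y)\gets\locate(U)$
\State return $X$ \Comment{$\PROB\{X=i\}=w_i/W$}
\end{algorithmic}
\end{algorithm}

The updates may depend on earlier outputs in any manner. Given $X$, the offset $Y$
is uniform on $[w_X]$, so the unused randomness is returned intact. If the weights
have no common divisor, no uniform variate with fewer than $W$ values can
produce $X$.

The freedom to choose the layout is essential. If the units are listed
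lexicographically, then $\addr(i,0)=w_0+\cdots+w_{i-1}$. P\u{a}tra\c{s}cu and
Demaine \cite{PD} proved that maintaining such sums of word-sized integers costs
$\Omega(\log n)$ per operation, even with amortization and randomization.
Theorem~\ref{main} shows that this cost is due entirely to the prescribed order.

\section{The bijective acceptance-complement method}\label{bij}

The modified acceptance-complement method of \cite{Dev26} starts from bounds
$0\le r\le f\le q+r$, where $q$ has total mass at most one. It makes a single
attempt to draw from $f-r$ under the envelope $q$. If that fails, it draws afresh
from $r$.

For a bijection, the second draw must be computed from the failed attempt. We must
therefore number the rejected positions consecutively, which looks like the partial
sums problem again. However, they may be numbered in any order. We number them by
the time at which they became rejected positions, so that the numbering grows only
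at its end.

Consider a list of intervals, called \emph{stubs}, with positive integer lengths
$\ell_\tau$. We call it the \emph{birth list}. Each stub is live or dead. The dead
stubs also appear, in some order, in a \emph{death list}. Let $B$ and $D$ be the
sums of the lengths in the two lists. Let $s_\tau$ and $s'_\tau$ be the sums of the
lengths that precede $\tau$ in the birth list and in the death list, respectively.
Finally, let $R\ge D$ be an integer.

The stubs play the role of $q$, the live stubs that of $f-r$, and $[R]$ that of
$r$. The total mass is $B-D+R$. The condition $R\ge D$ says that the envelope does
not exceed this mass.

\begin{algorithm}[H]
\caption{The bijective acceptance-complement method, for $u\in[B-D+R]$}\label{bac}
\begin{algorithmic}[1]
\If{$u\ge B$}
\State return $u-B+D$ \Comment{an element of $[R]$}
\EndIf
\State find the stub $\tau$ with $s_\tau\le u<s_\tau+\ell_\tau$, and set
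$o\gets u-s_\tau$
\If{$\tau$ is live}
\State return $(\tau,o)$ \Comment{acceptance}
\Else
\State return $s'_\tau+o$ \Comment{an element of $[R]$}
\EndIf
\end{algorithmic}
\end{algorithm}

Call a list \emph{searchable} if we can compute any prefix sum of its lengths, and
find the stub that covers any given position, in constant time. The concatenation
of two searchable lists is searchable.

\begin{lemma}\label{Lbij}
If $R\ge D$, Algorithm~\ref{bac} is a bijection from $[B-D+R]$ to the disjoint
union of $[R]$ and $\{(\tau,o):\tau\text{ live},\ o\in[\ell_\tau]\}$. If both lists
are searchable and each stub knows its places in them, then the bijection and its
inverse take constant time.
\end{lemma}

\begin{proof}
Since $R\ge D$, the domain contains $[B]$. The positions in live stubs are mapped
one-to-one onto the pairs $(\tau,o)$. The positions in dead stubs are mapped
one-to-one onto $[D]$. The remaining positions are translated onto
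$[R]\setminus[D]$.

The inverse sends $(\tau,o)$ to $s_\tau+o$, and $v\ge D$ to $v-D+B$. For $v<D$, it
finds the stub $\tau$ that covers $v$ in the death list and returns
$s_\tau+v-s'_\tau$.
\end{proof}

We must prevent dead stubs from accumulating. This is done by incremental copying,
as in \cite{Baker,Overmars}. A \emph{ledger} holds one live stub for each item of a
changing set. It consists of an old and a new generation. Each generation has a
birth array, a death array and a doubly linked list of its live stubs. Each item
points to its live stub, and each stub records its item and its places in the
arrays.

To insert an item, append a stub to the new birth array. To delete an item, kill
its stub: mark it dead and append it to the death array of its own generation.
Every insertion and every deletion ends with the following step.

\begin{algorithm}[H]
\caption{Upkeep of a ledger}\label{upkeep}
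\begin{algorithmic}[1]
\State take two live stubs of the old generation, or all of them if fewer remain
\State kill them, and append live copies to the new birth array
\If{the ledger has no live stub}
\State replace both generations by empty ones
\ElsIf{the old generation has no live stub}
\State discard it, call the new generation old, and start an empty new one
\EndIf
\end{algorithmic}
\end{algorithm}

The birth list of the ledger is the old birth array followed by the new one. The
death list is formed in the same way. Until it is discarded, each of the four
arrays grows only at its end. An operation appends a bounded number of entries.

\begin{lemma}\label{Lledger}
Between operations, a ledger with $L$ live stubs has at most $8L$ dead stubs.
\end{lemma}

\begin{proof}
A \emph{phase} ends whenever the generations are replaced or renamed. Let a phase
start with $L_0$ live stubs, all of them old. We show by induction that the ledger
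then has at most $3L_0$ stubs in all. If $L_0=0$, the ledger is empty, the phase
consists of one insertion, and the next phase starts with a single stub.

Let $L_0\ge1$. If the phase has not ended after $t$ operations, then $2t<L_0$, and
so $L\ge L_0-t>L_0/2$. Each operation creates at most three stubs. The number of
stubs is thus at most $3L_0+3t<9L$, which is the bound in the lemma.

Suppose that the phase ends at operation $T$, with $L_1$ live stubs. Then
$2(T-1)<L_0$, whence $L_1\ge L_0-T\ge T-1$. A stub of the new generation can only
have been killed by a deletion. That generation therefore has at most
$L_1+T\le2L_1+1$ stubs. This is at most $3L_1$ if $L_1\ge1$, and the ledger is
emptied if $L_1=0$. This completes the induction.
\end{proof}

From now on, an item of weight zero is regarded as absent, and an update is a
deletion followed by an insertion. We call a layout \emph{fast} if all three
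operations take constant worst-case time. All integers will have $O(b)$ bits. We
take for granted that an array can be created empty, lengthened by one entry, or
abandoned in constant time. We also take for granted that an empty table with keys
in $[b]$ can be created and accessed in constant time. The appendix justifies this
and proves the storage bounds.

\section{Example: weights of comparable size}\label{comparable}

The first use of Lemma~\ref{Lbij} is to round weights without any error.

\begin{lemma}\label{Lround}
Fix an integer $P\ge1$, and suppose that every nonzero weight $a_i$ is at least
$17P$. Put $r_i=\lfloor a_i/P\rfloor-1$ if $a_i>0$, and $r_i=0$ otherwise. A fast
layout of $(r_i)$ yields a fast layout of $(a_i)$.
\end{lemma}

\begin{proof}
Keep a ledger in which item $i$ has a stub of length $\ell_i=P+(a_i\bmod P)$. Then
$a_i=\ell_i+Pr_i$. Put $R=P\sum_ir_i$. Every stub is shorter than $2P$, and
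$r_i\ge16$ for each of the $L$ items present. By Lemma~\ref{Lledger},
$$
D\le 8L\cdot2P\le R .
$$
Apply Algorithm~\ref{bac}. If it returns offset $o$ in the live stub of $i$, the
unit is $(i,o)$. If it returns $v\in[R]$, let $(i,o')$ be the unit at position
$\lfloor v/P\rfloor$ in the layout of $(r_i)$, and return
$$
\bigl(i,\ \ell_i+Po'+(v\bmod P)\bigr).
$$
Every unit is obtained exactly once, and each step can be inverted in constant
time.

It remains to make the four arrays searchable. When a stub is appended, we store
its prefix sum with it. Each array also has a guide table \cite{CA}, whose entry
$g$ names the stub that covers position $gP$. A new stub adds at most two entries
to this table. Since every stub has length at least $P$, position $u$ lies in the
stub named by entry $\lfloor u/P\rfloor$ or in the next one.
\end{proof}

If the weights are of comparable size, $P$ can be chosen so that the $r_i$ are
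small. Small weights are handled by two known devices. The first is the urn of the
table look-up method \cite[Chapter III]{Dev86}. The second is the packing of
partial sums into words \cite{Dietz,RRR}, with the parallel comparison of
\cite{FW}. For the rest of the paper, let
$$
\beta=2^\sigma\ \text{ be the least power of two with }\ \beta\ge18b .
$$

\begin{lemma}\label{Lsmall}
There is a fast layout in each of the following cases:
\begin{itemize}
\item[(i)] all weights are less than $64$;
\item[(ii)] the items are indexed by $[b]$ and all weights are less than $\beta^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Store the units in an array without gaps, and let each item record the
positions of its units. New units are appended. A unit is removed by moving the
last unit of the array into its place.

(ii) Use the lexicographic layout, and a tree of height two in which every internal
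node has $d=\lceil\sqrt b\,\rceil$ children. At a node, let $p_c$ be the total
weight below the children that precede child $c$. Then
$0=p_0\le\cdots\le p_{d-1}<\beta^3$. With $\phi=3\sigma+1$, put
$$
S=\sum_{c\in[d]}p_c2^{c\phi},\qquad J=\sum_{c\in[d]}2^{c\phi}.
$$
These integers have $O(\sqrt b\log b)=O(b)$ bits. The node stores $S$, and $J$ is a
precomputed constant.

Any $p_c$ is read with a shift and a mask, which gives $\addr$. If the weight below
child $c$ changes by $\delta$, we add $\delta\sum_{c<c'<d}2^{c'\phi}$ to $S$. The
last sum is obtained by shifting $J$. For $\locate$, given $u$ smaller than the
total weight of the node, we need the last $c$ with $p_c\le u$. Field $c$ of
$(u+\beta^3)J-S$ holds the number $u+\beta^3-p_c$, which lies in $(0,2^\phi)$. Its
leading bit is set exactly when $p_c\le u$. Masking with $\beta^3J$ and taking the
highest set bit gives $c$. We continue in that child with $u-p_c$.
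\end{proof}

\section{Weights without a common scale}\label{scales}

The opposite case is a geometric progression of weights, each with its own
low-order digits. No fixed $P$ will serve here. Deleting the largest weight can
reduce the total by an enormous factor, and there is no time to rebuild anything.

We therefore choose $P$ only when a query arrives. A stub will carry a number
rather than a length. Its length is determined from this number modulo $P$. A huge
weight that died long ago then takes up little room at the current scale.

\begin{lemma}\label{Lscales}
There is a fast layout of weights $G_k$, $k\in[b]$, whose sum $W$ is less than
$2^{2b}$ and which satisfy
$$
G_k=0\quad\text{or}\quad\beta^k\le G_k<\beta^{k+2}.
$$
\end{lemma}

\begin{proof}
Let $L\le b$ be the number of nonzero weights. By Lemma~\ref{Lsmall}(i), applied to
weights zero and one, we can keep these items numbered by distinct integers
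$z_k\in[L]$. We also keep a ledger in which the live stub of item $k$ carries the
number $G_k$. A dead stub keeps the number that it carried. By
Lemma~\ref{Lledger}, each array has at most $9b<\beta$ entries when a query is made.

\smallskip\noindent\emph{What is stored.}
Write an integer $x$ in base $\beta$, and split it as $x=x^{(0)}+x^{(1)}$. Here
$x^{(0)}$ retains the digits in even positions and $x^{(1)}$ those in odd
positions. This takes two fixed masks. If the stubs of an array carry
$x_1,x_2,\ldots$, we store with entry $t$ the two sums
$$
A^{(\epsilon)}_t=x_1^{(\epsilon)}+\cdots+x_t^{(\epsilon)},\qquad\epsilon=0,1.
$$
They are computed when the entry is appended. An update thus takes constant time.

These two sums give the prefix sum of the remainders at every scale. Indeed,
$$
A^{(\epsilon)}_t=\sum_{p\equiv\epsilon\ (\mathrm{mod}\ 2)}c_p\beta^p,
$$
where $c_p$ is the sum of the digits of $x_1,\ldots,x_t$ in position $p$. As
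$c_p<\beta^2$, the terms occupy disjoint pairs of digits. For $e\ge0$, let
$e_\epsilon$ be the member of $\{e,e+1\}$ that has the parity of $\epsilon$.
Reduction of $A^{(\epsilon)}_t$ modulo $\beta^{e_\epsilon}$ retains exactly the
terms with $p<e$. Hence
\begin{equation}\label{digits}
\sum_{j=1}^t(x_j\bmod\beta^e)
=\bigl(A^{(0)}_t\bmod\beta^{e_0}\bigr)+\bigl(A^{(1)}_t\bmod\beta^{e_1}\bigr).
\end{equation}

\smallskip\noindent\emph{The lengths.}
If $W<\beta^2$, only $G_0$ and $G_1$ can be nonzero, and we answer queries with the
lexicographic layout. Otherwise, find $h\ge2$ with $\beta^h\le W<\beta^{h+1}$, and
put
$$
P=\beta^{h-2},\qquad Q=\beta^{h-1}.
$$
A stub that carries $x$ is given the length $Q+(x\bmod P)$. By \eqref{digits}, the
total length $s(t)$ of the first $t$ stubs of an array is available in constant
time. Since $t<\beta$,
$$
tQ\le s(t)<(t+1)Q .
$$
For a position $u$ in the array, the largest $t$ with $s(t)\le u$ is therefore
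$\lfloor u/Q\rfloor$ or $\lfloor u/Q\rfloor-1$. So all four arrays are searchable.

\smallskip\noindent\emph{The complement.}
Put $\rho_k=G_k\bmod P$. The \emph{pool} is the set of units $(k,o)$ with
$o\ge\rho_k$. Its size is
$$
R'=W-\sum_k\rho_k\ge W-LP .
$$
Item $k$ contributes to the pool only if $P\le G_k\le W$, and this forces
$h-3\le k\le h$. As at most four items contribute, we can number the pool
lexicographically by $[R']$, and evaluate this numbering in both directions in
constant time.

Put $R=R'-LQ$. Since $W\ge\beta Q\ge18LQ\ge9L(Q+P)$, Lemma~\ref{Lledger} gives
$$
R\ge W-L(Q+P)\ge8L(Q+P)\ge D .
$$
Moreover, $B-D+R=LQ+\sum_k\rho_k+R=W$. Lemma~\ref{Lbij} therefore applies, with
domain $[W]$. We read the result of Algorithm~\ref{bac} as follows:
\begin{itemize}
\item offset $o<\rho_k$ in the live stub of $k$ is the unit $(k,o)$;
\item offset $o\ge\rho_k$ in that stub is pool unit number $z_kQ+o-\rho_k$;
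\item an element $v\in[R]$ is pool unit number $LQ+v$.
\end{itemize}
The first case covers each unit outside the pool once. The second covers each pool
number in $[LQ]$ once. The third covers each remaining pool number once. All three
rules are inverted in constant time, the second by recovering $k$ from $z_k$.
\end{proof}

Nothing in the ledger depends on $h$. When the scale changes, all the stubs change
their lengths together, and no stored entry is touched.

\section{A universal layout for integer weights}\label{universal}

Layouts can be composed. Suppose that the items are divided into groups, that each
group has a layout, and that the group totals have a layout. The latter turns a
position into a group and an offset, and the offset is a position in the layout of
that group. The composition is a layout of all the items. This is why we have
insisted on exact offsets.

\begin{proof}[Proof of Theorem~\ref{main}]
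We group twice by order of magnitude, as in \cite{HMM,MVN}. Note that $W<2^{2b}$.

For $j\in[b]$, \emph{class} $j$ consists of the items with $2^j\le w_i<2^{j+1}$. If
$j<5$, it has a fast layout by Lemma~\ref{Lsmall}(i). If $j\ge5$, apply
Lemma~\ref{Lround} with $P=2^{j-5}$. The weights are at least $32P$, and the
rounded weights are less than $64$, so Lemma~\ref{Lsmall}(i) again gives a fast
layout. Let $C_j$ be the total weight of class $j$.

\emph{Band} $k$ consists of the classes with $\beta^k\le C_j<\beta^{k+1}$. Within a
band, we regard class $j$ as an item of weight $C_j$. Only bands with $k<b$ can be
nonempty. Band $0$ has a fast layout by Lemma~\ref{Lsmall}(ii). For $k\ge1$, apply
Lemma~\ref{Lround} with $P=\beta^{k-1}$. The weights are at least
$\beta P\ge17P$, and the rounded weights are less than $\beta^2$, so
Lemma~\ref{Lsmall}(ii) gives a fast layout.

Let $G_k$ be the total weight of band $k$. If the band is nonempty, then
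$$
\beta^k\le G_k<b\,\beta^{k+1}<\beta^{k+2}.
$$
The band totals thus have a fast layout by Lemma~\ref{Lscales}.

Algorithm~\ref{loc} composes the three layouts, and $\addr$ applies their inverses
in the opposite order. An update removes one item from a class and inserts it into
a class. At most two class totals change. Each of these classes is removed from its
band and, if nonempty, inserted into the appropriate band. At most four band totals
change. Hence an update consists of a bounded number of updates of fast layouts.
The bounds on storage and set-up time are proved in the appendix.
\end{proof}

\begin{algorithm}[H]
\caption{The operation $\locate(u)$ for arbitrary integer weights}\label{loc}
\begin{algorithmic}[1]
\State $(k,u')\gets$ the unit at position $u$ in the layout of the band totals
\State $(j,u'')\gets$ the unit at position $u'$ in the layout of band $k$
\State $(i,o)\gets$ the unit at position $u''$ in the layout of class $j$
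\State return $(i,o)$ \Comment{$u\mapsto(i,o)$ is a bijection}
\end{algorithmic}
\end{algorithm}

The constants were chosen to keep the proof short. We make no claim that this
version is faster on average than a good rejection algorithm.

\begin{remark}\textsc{Open problem \# 1.}
Our layout depends on the history of the updates. Is there a fast layout that is a
function of the current weights alone? $\square$
\end{remark}

\begin{remark}\textsc{Open problem \# 2.}
Our layout cuts items into pieces. Is there a fast layout in which every item
occupies a single interval, if the order of the intervals is left free? $\square$
\end{remark}

\section{Real weights}\label{real}

We now adopt the idealized model that is usual in random variate generation
\cite{Dev86}. In addition to words of $\Theta(\log(n+E))$ bits, the machine has
cells that hold real numbers. It compares them and performs the four arithmetic
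operations exactly in constant time. It also computes $\lfloor\log_2x\rfloor$,
$2^k$ and $\lfloor x\rfloor$ in constant time, and it has a source of independent
uniform $[0,1)$ variates. We need $\lfloor x\rfloor$ only for $0\le x\le4n^2$.

\begin{theorem}\label{Treal}
Let $n\ge2$, and suppose that the nonzero weights are real numbers in
$[2^{-E},2^E]$. In the model above, an update and an exact draw take worst-case
time bounded by a constant that depends on neither $n$ nor $E$. A draw uses two
uniform variates. The storage is $O(n+E)$ cells.
\end{theorem}

\begin{proof}
Let $\gamma$ be the least power of two with $\gamma\ge n$. For each integer $k$,
define
$$
r^{(k)}_i=
\begin{cases}
\lfloor w_i/\gamma^{k-1}\rfloor & \text{if } w_i<\gamma^{k+1},\\
0 & \text{otherwise.}
\end{cases}
$$
These integers are less than $\gamma^2$. Maintain a layout of each nonzero vector
$r^{(k)}$ by Theorem~\ref{main}, with $b=2\log_2\gamma$. We have $r^{(k)}_i\ne0$
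only if $\gamma^{k-1}\le w_i<\gamma^{k+1}$. Each item is thus present in at most
two layouts, and an update touches at most four. We also maintain $W$.

To draw, use Algorithm~\ref{realgen}. For the value of $k$ chosen there, every
weight is less than $\gamma^{k+1}$. Hence $w_i=Pr^{(k)}_i+\rho_i$ with
$0\le\rho_i<P$. Also $\sum_i\rho_i<nP\le W$, so that $PR=W-\sum_i\rho_i>0$. The
intervals $[iP,iP+\rho_i)$, $i\in[n]$, are disjoint and lie in $[0,W)$. Item $i$ is
therefore returned with probability
$$
\frac{\rho_i}{W}+\frac{PR}{W}\cdot\frac{r^{(k)}_i}{R}=\frac{w_i}{W}.
$$
The storage bound is proved in the appendix.
\end{proof}

\begin{algorithm}[H]
\caption{Generator for changing real weights}\label{realgen}
\begin{algorithmic}[1]
\State find $k$ with $\gamma^k\le W<\gamma^{k+1}$, and set $P\gets\gamma^{k-1}$
\State let $R$ be the stored total of $r^{(k)}$
\State let $U,V$ be uniform on $[0,1)$, and set $i\gets\lfloor UW/P\rfloor$
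\If{$i<n$ and $UW-iP<w_i-Pr^{(k)}_i$}
\State return $X\gets i$
\EndIf
\State let $(X,Y)$ be the unit at position $\lfloor VR\rfloor$ in the layout of
$r^{(k)}$
\State return $X$ \Comment{$\PROB\{X=i\}=w_i/W$}
\end{algorithmic}
\end{algorithm}

\section{Fair coins}\label{coins}

We return to integer weights. With fair coins as the only source of randomness,
bounded time is impossible in general, since it produces only dyadic
probabilities. Moreover, the expected number of coin flips is at least the entropy
of the output \cite{KY}.

Draper and Saad \cite{DS} approach this bound by carrying a uniform integer from
one draw to the next; see also \cite{DHS}. Their recycling step needs the offset
$Y$ of Algorithm~\ref{gen}, which inversion and static alias tables provide.
Theorem~\ref{main} provides it in constant time for changing weights.
Algorithm~\ref{coin} is their scheme combined with our layout. Its state $(Z,M)$ is
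initially $(0,1)$ and is kept between draws. We assume that $O(b)$ fair bits can be
read in constant time.

\begin{algorithm}[H]
\caption{One trial of the generator with fair coins}\label{coin}
\begin{algorithmic}[1]
\State find $k\ge0$ with $2^{3b}\le2^kM<2^{3b+1}$
\State append $k$ fair bits to $Z$, and set $M\gets2^kM$,
$K\gets\lfloor M/W\rfloor$
\If{$Z\ge KW$}
\State set $(Z,M)\gets(0,1)$ and start another trial \Comment{failure}
\EndIf
\State $(X,Y)\gets\locate(Z\bmod W)$
\State $Z\gets\lfloor Z/W\rfloor w_X+Y$, \ $M\gets Kw_X$
\State return $X$ \Comment{$\PROB\{X=i\}=w_i/W$}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{Tcoin}
In the setting of Theorem~\ref{main}, let the updates before each draw be
determined by the earlier outputs. Then Algorithm~\ref{coin} is exact. Each trial
takes constant time and fails with conditional probability less than $2^{-b}$. The
expected number of fair bits used for $X_1,\ldots,X_t$ is at most
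$$
H(X_1,\ldots,X_t)+3b+1+8bt\,2^{-b},
$$
where $H$ is the entropy in bits.
\end{theorem}

\begin{proof}
Given the results of all earlier trials, $M$ is determined and $Z$ is uniform on
$[M]$. To see this by induction, note that after a successful test,
$\lfloor Z/W\rfloor$ and $Z\bmod W$ are independent and uniform on $[K]$ and $[W]$.
So $X$ has the required law. Given $X$, the pair $(\lfloor Z/W\rfloor,Y)$ is
uniform on $[K]\times[w_X]$, and the new $Z$ is uniform on $[Kw_X]$. We always have
$M<2^{3b+1}$. Since $W<2^{2b}$, we have $K\ge2^b$, and a trial fails with
probability less than $W/M<2^{-b}$.

Each fair bit raises $\log_2M$ by one. A successful trial then lowers it by
$$
\log_2\frac{W}{w_X}+\log_2\frac{M}{KW}\le\log_2\frac{W}{w_X}+2^{1-b}.
$$
A failed trial lowers it by less than $3b+1$, and the expected number of failures
per draw is at most $2^{1-b}$. The final value of $\log_2M$ is less than $3b+1$. By
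the chain rule, the expectations of the $t$ terms $\log_2(W/w_X)$ add up to
$H(X_1,\ldots,X_t)$. The bound follows from $2(3b+2)\le8b$.
\end{proof}

\begin{remark}\textsc{Adaptive coding.}
Running Algorithm~\ref{coin} backwards gives an entropy coder, in the manner of
Duda's asymmetric numeral systems \cite{Duda}. Giesen \cite{Giesen} combined those
systems with a static alias table. Let a message $x_1,\ldots,x_t$ of known length
have probability $p>0$ under the changing weights.

The encoder first runs through the message. It computes the values of $k$ and $M$
for a run without failures, which do not depend on $Z$, and records the memory
words overwritten by the updates. It then goes backwards from $Z=0$, undoing the
updates. At a symbol $x$, it replaces $Z$ by
$\lfloor Z/w_x\rfloor W+\addr(x,Z\bmod w_x)$ and splits off the last $k$ bits.

Each step inverts a successful trial. Algorithm~\ref{coin}, fed with these bits,
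therefore reproduces the message without a failure. By the proof above, the code
has at most $\log_2(1/p)+3b+1+t2^{1-b}$ bits. The decoder and both passes of the
encoder take constant worst-case time per symbol and per update. $\square$
\end{remark}

\section{Extensions}\label{ext}

The following time bounds hold on every execution. In (i) and (ii) we use the model
and the range of weights of Theorem~\ref{Treal}, and also allow the logarithm. In
(iii) and (iv) we use the model of Theorem~\ref{main}, with a source of uniform
integers.

\begin{itemize}
\item[(i)] \emph{Jump processes.} Let the weights be the rates of the possible
events. The waiting time is $\log(1/U)/W$, and the event is given by
Algorithm~\ref{realgen}. An event that changes $c$ rates is simulated in time
$O(1+c)$, apart from the computation of the new rates.

\item[(ii)] \emph{Random subsets.} Suppose that each $i$ is to be put in a set $S$
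independently, with a changing probability $p_i<1$. Take $w_i=\log(1/(1-p_i))$. Run
the process of (i) up to time one, setting each rate to zero when its event occurs,
and then restore the rates. This lists the independent exponential clocks that ring
before time one, so it produces $S$. The time is $O(1+|S|)$.

\item[(iii)] \emph{Random walks.} Keep one layout for the edges leaving each vertex
of a fixed directed graph. A step of the weighted walk and a change of an edge
weight take constant time. The storage is linear in the size of the graph.

\item[(iv)] \emph{Conditioning on an interval.} Cut $[n]$ into blocks of
$\lceil\log_2n\rceil$ indices, and keep a layout of each block. Put a balanced
binary tree over the blocks, and keep at each node a layout of the block totals
below it. The storage is $O(n)$, and an update takes time $O(\log n)$. An interval
of indices is a disjoint union of $O(\log n)$ nodes and single items, and a layout
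of their totals is set up in time $O(\log n)$. By composition, $t$ independent
draws conditioned on any interval of positive weight take time $O(\log n+t)$.
\end{itemize}

\section{Appendix: Proof of the storage bounds}\label{storage}

We first describe an implementation that never frees memory. It takes
uninitialized blocks from a zone by advancing a pointer, which costs constant time.

\smallskip\noindent\emph{Arrays.}
When an array fills its block of $s$ entries, it receives a block of $2s$ entries.
Each of the next $s$ appended entries is written to the new block, and one old
entry is copied along with it. A counter tells which block holds a given index.
Entries are always referred to by array and index. An array that shrinks, as in
Lemma~\ref{Lsmall}(i), keeps its space for later use, and a discarded array is
abandoned. The space taken by an array is at most a constant times one plus its
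greatest length.

\smallskip\noindent\emph{Tables with keys in $[b]$.}
Such tables hold the records of the classes, the records of the bands, and the tree
nodes of Lemma~\ref{Lsmall}(ii). A record is created when it is first written to,
and is appended to an array. It thereby gets a serial number of $O(\log b)$ bits,
with zero standing for an absent record. The serial numbers of
$\lceil\sqrt b\,\rceil$ consecutive keys fit in $O(1)$ words. These packs are in
turn created on first use and appended to a second array. Their own serial numbers
fit in $O(1)$ words at the root. Creation and access take constant time, and the
table takes $O(1)$ words plus $O(1)$ words per key used.

\smallskip
Consequently, an empty structure is created in constant time, and after $t$ updates
it has taken $O(1+t)$ words. Apart from this, each item needs a record of constant
size, holding its weight, its stub and its positions in an urn.

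\smallskip\noindent\emph{Reuse of memory.}
Keep two copies of the whole structure, an old one and a new one, in separate
zones. Each item is present in at most one copy, and the layout is the
concatenation of the two layouts. An update removes the item from the copy that
holds it, and inserts it with its new weight into the new copy.

Divide the updates into rounds of $n$. Update number $s\in[n]$ of a round also
moves item $s$ to the new copy. At the end of the round, the old copy is empty. We
reset its zone, create an empty structure there, and exchange the roles of the
copies. A copy lives for two rounds and undergoes $O(n)$ updates, so zones of
$O(n)$ words suffice. The set-up consists of clearing $n$ item records and making
$n$ updates. This completes the proof of Theorem~\ref{main}.

For Theorem~\ref{Treal}, the layouts of all the vectors $r^{(k)}$ share the two
zones and the same rounds. An item has one record for each of the at most two
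layouts that contain it, and is moved in both at once. Each zone again receives
$O(n)$ updates in its lifetime. Only $O(1+E)$ values of $k$ occur, so a directory
of that size leads from $k$ to its structure in each zone. A directory entry is
cleared whenever its structure becomes empty. The directory of the old zone is thus
already clear when that zone is reset. The total storage is $O(n+E)$.

\end{document}
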